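\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Tensor squares of subGaussian orthonormal systems\\ and Rademacher averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pisier proved that the tensor square $(\varphi_n\otimes\varphi_n)$ of a uniformly bounded subGaussian orthonormal system is a Sidon system. We show that it is equivalent to the Rademacher sequence in $L_p(B)$, for every Banach space $B$ and uniformly in $1\le p\le\infty$, and that the norms of the corresponding sums have comparable tails. Pisier's theorem is the case $B=\C$, $p=\infty$. The lower $L_p(B)$ estimate holds without uniform boundedness, and its dependence on the subGaussian constant is optimal up to logarithmic factors. The $L_p(B)$ estimates extend to systems of random matrices, with Haar unitaries in place of signs.
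\end{abstract}

A set of characters of a compact Abelian group is Sidon when the supremum norm on its span is equivalent to the $\ell_1$-norm of the coefficients. Rudin \cite{Ru} showed that such sets are subGaussian, and Pisier \cite{Pi78} proved the converse, building on work of Drury \cite{Dr} and Rider \cite{Ri}. Sidon sets also have a much more precise description. They are equivalent to a sequence $(\vp_n)$ of independent random signs in $L_p(B)$ for every Banach space $B$ (Pisier \cite{PiK}), and even the tails of the norms are comparable (Asmar and Montgomery-Smith \cite{AM}). Our aim is to obtain this stronger description when there is no group.

On a probability space $(T,m)$ put $\|f\|_{\psi_2}=\inf\{s>0\mid\int\exp|f/s|^2\,dm\le e\}$. A system $(\varphi_n)$ of complex functions is \emph{$C$-subGaussian} if
\[
\Big\|\sum y_n\varphi_n\Big\|_{\psi_2}\le C\Big(\sum|y_n|^2\Big)^{1/2}
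\]
for all finitely supported $(y_n)$. For an orthonormal system this forces $C\ge1$. Bourgain and Lewko \cite{BoLe} found that a uniformly bounded subGaussian orthonormal system need not be Sidon, although its fifth tensor power is. Pisier \cite[Theorem 1.1]{Pi} reduced the number of factors to two: if $\|\varphi_n\|_\infty\le C'$ for all $n$, then
\begin{equation}\label{pis}
\sum|a_n|\le\alpha(C,C')\Big\|\sum a_n\varphi_n\otimes\varphi_n\Big\|_{L_\infty(m\times m)} .
\end{equation}
Following the constants in his proof gives $\alpha(C,C')=O(C^2\log(2CC'))$.

We prove that for any $C$-subGaussian orthonormal system, bounded or not, any vectors $x_n$ in any Banach space $B$, and any $1\le p\le\infty$,
\begin{equation}\label{new}
\Big\|\sum\vp_nx_n\Big\|_{L_p(B)}\le\alpha(C)\Big\|\sum(\varphi_n\otimes\varphi_n)\,x_n\Big\|_{L_p(m\times m;B)} .
\end{equation}
For uniformly bounded systems the reverse inequality holds as well. That direction is essentially known, even with a single factor. For $p=1$ it was derived in \cite[Theorem 9]{BoLe} from the theorem of Bednorz and Lata\l a \cite{BLa}, and for general $p$ it follows from recent work of Bednorz and Martynek \cite{BM}. Our contribution is \eqref{new}, which to our knowledge is new even for uniformly bounded real systems.

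The proof in \cite{Pi} attaches to each choice of signs a measure on $T\times T$ that interpolates these signs up to a small error. We keep this plan, which goes back to Drury's convolution argument, but \eqref{new} requires two more things. The measures must average out to $m\times m$. Also the error, viewed as a random vector, must be small compared with $(\vp_n)$ in every norm, and not only in $\ell_\infty$. We obtain the first property by working with couplings. For the second, the main observation is that the error is the convolution of a subGaussian vector with a vector whose coordinates are small in $L_2$. Such a convolution has both a small supremum norm and a small subGaussian constant. We also rely on van Handel's convex order form \cite{vH} of Talagrand's comparison theorem \cite{Ta}, and on a coupling of Hua, Song and Tudose \cite{HST}.

The results for scalar systems are stated in \S\ref{s1}. In \S\ref{s2} we deduce the main one from a theorem on random matrices, which strengthens the matricial version of \eqref{pis} in \cite[\S3]{Pi}. Its proof occupies \S\ref{s3} and \S\ref{s4}. The examples in \S\ref{s5} show that our bounds for $\alpha$ are sharp up to a power of $\log C$. Throughout, $K$ is a numerical constant whose value may change from line to line.

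\section{Rademacher averages}\label{s1}

For $C\ge1$ and $1\le C'\le\infty$ we set
\begin{equation}\label{const}
\alpha=K_0\,C\log(2C)\,\min\big\{C+C',\ C\sqrt{\log(2C)}\big\},\qquad \beta=K_0\,C'(C+C'),
\end{equation}
where $K_0$ is a sufficiently large numerical constant. Note that $\alpha\le K_0C^2\log^{3/2}(2C)$ even when $C'=\infty$.

\begin{thm}\label{t1}
Let $(\varphi^1_n)$ and $(\varphi^2_n)$ be $C$-subGaussian orthonormal systems on $(T_1,m_1)$ and $(T_2,m_2)$, and let $C'=\sup_{j,n}\|\varphi^j_n\|_\infty\in[1,\infty]$. For $x_1,\dots,x_N$ in a complex Banach space put
\[
R=\Big\|\sum\vp_nx_n\Big\|,\qquad S(t_1,t_2)=\Big\|\sum\varphi^1_n(t_1)\varphi^2_n(t_2)x_n\Big\|,
\]
and view $S$ as a random variable with respect to $m_1\times m_2$.
\begin{itemize}
\item[\rm(i)] We have $\|R\|_p\le\alpha\|S\|_p$ for all $1\le p\le\infty$.
\item[\rm(ii)] If $C'<\infty$, then $\|S\|_p\le\beta\|R\|_p$ for all $1\le p\le\infty$.
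\item[\rm(iii)] If $C'<\infty$, there is $\gamma=\gamma(C,C')$ such that for all $s>0$
\[
\gamma^{-1}\,\P(R>\gamma s)\le\P(S>s)\le\gamma\,\P(R>s/\gamma).
\]
\end{itemize}
\end{thm}

The proof is given in \S\ref{s2}, after Corollary \ref{c1}.

\begin{rem}
For scalars $x_n=a_n$ we have $\|R\|_\infty\ge\frac12\sum|a_n|$, so (i) contains \eqref{pis}. For uniformly bounded systems and $a\ne0$, (iii) adds that $S$ exceeds $(3\gamma)^{-1}\sum|a_n|$ on a set of measure at least $\gamma^{-1}2^{-N}$. With one factor instead of two, (i) and (iii) fail, by the non-Sidon examples in \cite{BoLe} and \cite{PiN}.
\end{rem}

For $p=\infty$ and scalar coefficients, the argument gives a single logarithm whatever $C'$ is, and it allows off-diagonal terms. The following is proved at the end of \S\ref{s4}.

\begin{thm}\label{t2}
Let $(\varphi^1_n)$ and $(\varphi^2_n)$ be $C$-subGaussian orthonormal systems, not assumed bounded. Then for every $N$ and every $a\in M_N$
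\[
\tr|a|\le KC^2\log(2C)\Big\|\sum\nolimits_{i,j}a_{ij}\,\varphi^1_i\otimes\varphi^2_j\Big\|_{\infty}.
\]
\end{thm}

The passage from moments to tails is a known argument (see \cite{AM}). We include it for completeness.

\begin{lem}\label{tails}
Let $U,V\ge0$ be bounded random variables and $L\ge1$. Assume that $\|U\|_p\le L\|V\|_p$ and $\|V\|_{2p}\le L\|V\|_p$ for all integers $p\ge1$. Then, with $b=4L^2$, we have $\P(U>2bLs)\le b\,\P(V>s)$ for all $s>0$.
\end{lem}

\begin{proof}
If $\|V\|_\infty\le2s$, then $U\le2Ls$ a.s.\ and we are done. Otherwise $V\neq0$, and the Paley--Zygmund and Markov inequalities give
\[
\P(V>\|V\|_p/2)\ge(1-2^{-p})^2L^{-2p}\ge b^{-p},\qquad\P(U>bL\|V\|_p)\le b^{-p}.
\]
If $\|V\|_1>2s$, then $b\,\P(V>s)\ge1$. In the remaining case $\|V\|_p\le2s<\|V\|_{p+1}$ for some $p\ge1$, and then $\P(U>2bLs)\le b^{-p}\le b\,\P(V>s)$.
\end{proof}

\section{Systems of random matrices}\label{s2}

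Fix dimensions $d_1,\dots,d_N$ and let $H=\bigoplus_{n\le N}M_{d_n}(\C)$, with blockwise product and adjoint. No constant below depends on $N$ or on the $d_n$. We regard $H$ as a \emph{real} Euclidean space, and write
\[
\la a,b\ra=\sum d_n\,\Re\tr(a_n^*b_n),\qquad|a|_2=\la a,a\ra^{1/2},\qquad\|a\|=\max\nolimits_n\|a_n\|,
\]
where $\|a_n\|$ is the operator norm. Each block is viewed as a subspace of $H$. Thus
\[
\|a_n\|\le|a_n|_2\le d_n\|a_n\|,\qquad|ab|_2\le|a|_2\|b\|,\qquad\la a,bc\ra=\la ac^*,b\ra .
\]
We denote by $g$ a standard Gaussian vector in $H$, and by $u,v,w$ Haar distributed elements of the unitary group $\prod U(d_n)$ of $H$. For integrable random vectors, $Y\preceq Z$ (the convex order) means that $\E\Psi(Y)\le\E\Psi(Z)$ for every convex $\Psi:H\to\R$.

Following \cite[\S3]{Pi}, we call $\varphi=(\varphi_n):T\to H$ a \emph{$C$-subGaussian orthonormal matricial system} if the functions $d_n^{1/2}\varphi_n(i,j)$ form a $C$-subGaussian orthonormal system.

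\begin{thm}\label{t3}
Let $\varphi^1,\varphi^2$ be independent $C$-subGaussian orthonormal matricial systems with values in $H$, and let $C'=\max_j\operatorname{ess\,sup}\|\varphi^j\|\in[1,\infty]$. Let $\zeta$ be uniform on the unit circle and independent of them. Then, with $\alpha,\beta$ as in \eqref{const},
\[
\alpha^{-1}u\preceq\zeta\,\varphi^1\varphi^2 .
\]
If $C'<\infty$, then also $\zeta\,\varphi^1\varphi^2\preceq\beta u$.
\end{thm}

The single scalar factor $\zeta$ is invisible to complex norms. Taking $\Psi=\|x(\cdot)\|^p$, and letting $p\to\infty$ for the endpoint, we obtain the following.

\begin{cor}\label{c1}
In the situation of Theorem \ref{t3}, let $x$ be a complex linear map from $H$ to a Banach space $B$, and let $1\le p\le\infty$. Then $\|x(u)\|_{L_p(B)}\le\alpha\|x(\varphi^1\varphi^2)\|_{L_p(B)}$. If $C'<\infty$, then also $\|x(\varphi^1\varphi^2)\|_{L_p(B)}\le\beta\|x(u)\|_{L_p(B)}$.
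\end{cor}

For $B=\C$ and $p=\infty$ the first inequality reads $\sum d_n\tr|a_n|\le\alpha\|\sum d_n\tr(a_n\varphi^1_n\varphi^2_n)\|_\infty$, which was proved in \cite[\S3]{Pi} when $C'<\infty$.

\begin{proof}[Proof of Theorem \ref{t1}]
Take all $d_n=1$, so that the $u_n$ are independent and uniform on the circle. The sequence $(u_n)$ has the law of $(u_n\vp_n)$. By the contraction principle for complex scalars, applied conditionally on $u$, the norms $\|\sum u_nx_n\|_{L_p(B)}$ and $\|R\|_p$ differ by a factor of at most $2$. So (i) and (ii) follow from Corollary \ref{c1}, after doubling $K_0$. Kahane's inequality with Borell's constants (see \cite{PiK}) gives $\|R\|_{2p}\le K\|R\|_p$ for all $p\ge1$. By (i) and (ii), $\|S\|_{2p}\le K\alpha\beta\|S\|_p$. Now (iii) follows by applying Lemma \ref{tails} to $(R,S)$ and to $(S,R)$.
\end{proof}

We now list the results that we quote. For a random vector $Z$ in a Euclidean space, let $\sigma(Z)$ be the least $\sigma\in[0,\infty]$ such that
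\[
\E\exp\la a,Z\ra\le\exp(\sigma^2|a|_2^2/2)\quad\text{for all }a.
\]
If $\sigma(Z)<\infty$, then $\E Z=0$. Conditional expectations do not increase $\sigma$.

\begin{thm}\label{known}
Let $Y,Z$ be integrable random vectors in $H$.
\begin{itemize}
\item[\rm(a)] {\rm(Strassen \cite{St})} $Y\preceq Z$ if and only if they can be coupled so that $\E[Z\mid Y]=Y$.
\item[\rm(b)] {\rm(van Handel \cite{vH}, after Talagrand and J.~Liu; see \cite[Theorem 0.1]{ST})} There is a numerical constant $\kappa\ge1$ such that $\sigma(Z)\le1$ implies $Z\preceq\kappa g$.
\item[\rm(c)] {\rm(Hua, Song and Tudose \cite[Proposition 3.3]{HST})} If $Z$ takes finitely many values and $Z\preceq g/2$, there is a coupling with $\E[g\mid Z]=Z$ in which the law of $g$ given $Z=z$ has a smooth log-concave density with respect to Gaussian measure, for every value $z$.
\end{itemize}
\end{thm}

\begin{rem}\label{BL}
In (c) we have $\sigma(g-z)\le1$ conditionally on $Z=z$. Indeed, the Hessian of the logarithmic Laplace transform is the covariance of an exponential tilt of the conditional law. Each tilt is again log-concave with respect to Gaussian measure, so its covariance is at most the identity by the Brascamp--Lieb inequality \cite{BrL}.
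\end{rem}

Two elementary facts will be used repeatedly. A contraction is a convex combination of unitaries, so the invariance of Haar measure gives
\begin{equation}\label{contr}
bu\preceq u\quad\text{and}\quad ub\preceq u\qquad(b\in H,\ \|b\|\le1).
\end{equation}
For square integrable random matrices $P,Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\E PQ\|\le\|\E PP^*\|^{1/2}\,\|\E Q^*Q\|^{1/2}.
\end{equation}

\section{Bounded subGaussian matrices}\label{s3}

\begin{thm}\label{bern}
There is a numerical constant $\kappa_1\ge1$ such that $Z\preceq\kappa_1u$ whenever $Z$ is a random vector in $H$ with $\sigma(Z)\le1$ and $\|Z\|\le1$ a.s.
\end{thm}

When all $d_n=1$, this is the convex order form of the comparison that results from the Bednorz--Lata\l a theorem \cite{BLa}. That case follows from \cite[Theorem 1.1]{BM}, which rests on a general comparison theorem of Zhao for log-concave vectors. Zhao's theorem should also give the matrix case, but we give a direct proof from Theorem \ref{known}.

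For $\tau\ge600$ we put $\eta=\exp(-\tau^2/100)$ and split $g=g'+g''$, where
\[
g'_n=g_n1_{\{\|g_n\|\le\tau\}},\qquad g''_n=g_n1_{\{\|g_n\|>\tau\}} .
\]
If $u$ is independent of $g$, then $ug'$ has the law of $g'$. Hence, by \eqref{contr},
\begin{equation}\label{trunc}
g'\preceq\tau u .
\end{equation}

\begin{lem}\label{net}
Let $W=z+W_0$ take values in a single block $M_d$ of $H$, where $z$ is constant, $\|z\|\le1$ and $\sigma(W_0)\le1$. Then $\E\big[\exp(2|W|_2)1_{\{\|W\|>\tau\}}\big]\le\eta$.
\end{lem}

\begin{proof}
For unit vectors $x,y\in\C^d$ we have $\Re\,x^*W_0y=\la xy^*/d,W_0\ra$ and $|xy^*/d|_2^2=1/d$. Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Then $\|W_0\|$ is at most twice the maximum of $\Re\,x^*W_0y$ over the net, so
\[
\P(\|W_0\|>s)\le9^{4d}\exp(-ds^2/8)\le\exp(-ds^2/16)\qquad(s\ge12).
\]
Hence $\P(\|W\|>s)\le\exp(-ds^2/64)$ for $s\ge24$. Since $|W|_2\le d\|W\|$, the expectation in the statement is at most
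\[
\sum_{s\in\{\tau,\tau+1,\dots\}}\exp\big(2d(s+1)-ds^2/64\big)\le\sum_{s\in\{\tau,\tau+1,\dots\}}\exp(-s^2/100-s)\le\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{bern}]
Let $\mathcal Z$ be the class of finitely valued $Z$ with $\sigma(Z)\le1$ and $\|Z\|\le1$. By martingale approximation and bounded convergence, it suffices to treat $Z\in\mathcal Z$. Put $L=2\kappa$, and fix a numerical $\tau\ge600$ so large that $L\sqrt{2\eta}\le1/2$. By Theorem \ref{known}(b), $Z/L\preceq g/2$. Couple $Z/L$ with $g$ as in Theorem \ref{known}(c). Then
\[
Z=L\,\E[g'\mid Z]+LY,\qquad\text{where }Y=\E[g''\mid Z].
\]

We claim that $2LY\in\mathcal Z$. By Remark \ref{BL}, Lemma \ref{net} applies to $g_n$ conditionally on each value of $Z$. It gives
\begin{equation}\label{point}
\|Y_n\|\le|Y_n|_2\le\eta\quad\text{a.s.}
\end{equation}
Lemma \ref{net} also applies to $g_n$ unconditionally. As $g''_n$ is centered, for $|a_n|_2\le1$ we get
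\begin{equation}\label{small}
\E\exp\la a_n,g''_n\ra\le1+|a_n|_2^2\ \E\big[|g''_n|_2^2\exp|g''_n|_2\big]\le\exp(\eta|a_n|_2^2).
\end{equation}
Given $a\in H$, write $a=a^0+a^1$, where $a^0$ consists of the blocks with $|a_n|_2\le1$ and $a^1$ of the others. By \eqref{point}, $\la a^1,Y\ra\le\eta\sum|a^1_n|_2\le\eta|a^1|_2^2$. By Jensen's inequality, the independence of the $g''_n$, and \eqref{small}, $\E\exp\la a^0,Y\ra\le\exp(\eta|a^0|_2^2)$. Thus $\sigma(Y)\le\sqrt{2\eta}$. Together with \eqref{point}, this proves the claim.

Let $\Psi$ be convex, and let $M$ be the supremum of $\E\Psi(Z)$ over $Z\in\mathcal Z$, which is finite. By convexity, \eqref{trunc} and the claim,
\[
\E\Psi(Z)\le\tfrac12\E\Psi(2Lg')+\tfrac12\E\Psi(2LY)\le\tfrac12\E\Psi(2L\tau u)+\tfrac12M .
\]
Taking the supremum over $Z$ gives $M\le\E\Psi(2L\tau u)$. So we may take $\kappa_1=2L\tau$.
\end{proof}

\section{Two couplings and their convolution}\label{s4}

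Let $\varphi$ be a $C$-subGaussian orthonormal matricial system with $\|\varphi\|\le C'\le\infty$, and let $X=\zeta\varphi$. Then $X$ is symmetric, and
\begin{equation}\label{X}
\E\la a,X\ra^2=\tfrac12|a|_2^2,\qquad\E XX^*=I,\qquad\sigma(X)\le2C .
\end{equation}
The first two identities follow from orthonormality and $\E\zeta^2=0$. For the third, let $|a|_2=1$ and $W=\la a,X\ra/C$. Then $W$ is symmetric and $\E\exp W^2\le e$, so $\E W^{2k}\le2\,k!$ for $k\ge1$. Therefore $\E\exp(sW)\le1+2\sum_{k\ge1}s^{2k}k!/(2k)!\le\exp(s^2)$.

Put $A=2\kappa C$. By Theorem \ref{known}(a),(b) there is a coupling with $\E[g\mid X]=X/A$. We call it the \emph{basic coupling}. By \eqref{X} it satisfies
\begin{equation}\label{basic}
\E\la a,X\ra\la b,g\ra=\la a,b\ra/(2A),\qquad\E Xg^*=I/A .
\end{equation}

Our first lemma makes $\E[X\mid g]$ almost linear. It is a coupling version of the use of the Mehler semigroup and of M\'ela's measures \cite{Me} in \cite[\S1]{Pi}. The polar decomposition argument in (ii) comes from \cite{MaPi}.

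\begin{lem}\label{lin}
For $0<\delta\le1/2$ there is $\lambda\ge(KC\log(C/\delta))^{-1}$ with the following properties.
\begin{itemize}
\item[\rm(i)] There is a coupling of $X$ and $g$ such that $\E[X\mid g]=\lambda(g+h(g))$, where $\E\la a,h(g)\ra^2\le\delta^2|a|_2^2$ for all $a\in H$.
\item[\rm(ii)] There is a coupling of $X$ and a Haar unitary $v$ such that $\E[X\mid v]=\lambda(cv+r(v))$, where $c=(c_nI)$ with scalars $c_n\ge1$, and $\E\,r(v)^*r(v)\le2\delta^2I$.
\end{itemize}
\end{lem}

\begin{proof}
(i) In the basic coupling put $F(g)=\E[X\mid g]$, and let $F=\sum_jF_j$ be its expansion by Hermite degree. By \eqref{X} and \eqref{basic},
\[
F_0=0,\qquad F_1(g)=g/(2A),\qquad\sum\nolimits_j\E\la a,F_j(g)\ra^2\le|a|_2^2 .
\]
Let $k\ge1$ be the least integer with $2Ak2^{-k}\le\delta$, so that $k\le K\log(C/\delta)$. Bernstein's inequality gives $|P'(0)|\le2k\max_{|s|\le1/2}|P(s)|$ for real polynomials of degree at most $k$. By Hahn--Banach there is a real measure $\mu$ on $[-1/2,1/2]$ with $\|\mu\|\le2k$ and $\int P\,d\mu=P'(0)$ for these $P$. Its moments $\mu_j=\int s^jd\mu(s)$ satisfy $\mu_1=1$, $\mu_j=0$ for $2\le j\le k$, and $|\mu_j|\le k2^{-k}$ for $j>k$.

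We now build a new coupling. Let $\omega=d\mu/d|\mu|\in\{-1,1\}$. Take independent $s,g,\tilde g$, where $s$ has law $|\mu|/\|\mu\|$ and $g,\tilde g$ are standard Gaussian vectors. Given these, draw $\hat X$ from the conditional law of $X$ in the basic coupling, with the Gaussian vector set equal to $sg+\sqrt{1-s^2}\,\tilde g$. Conditionally on $s$, the vector $\hat X$ has the law of $X$. By symmetry, $\omega(s)\hat X$ has the law of $X$ too. Mehler's formula gives
\[
\E[\omega(s)\hat X\mid g]=\frac1{\|\mu\|}\int\sum_js^jF_j(g)\,d\mu(s)=\frac1{2A\|\mu\|}\Big(g+2A\sum_{j>k}\mu_jF_j(g)\Big).
\]
This proves (i), with $\lambda=(2A\|\mu\|)^{-1}\ge(4Ak)^{-1}$.

(ii) In the coupling from (i), let $g=v|g|$ be the polar decomposition. By unitary invariance, $v$ is Haar distributed and independent of $|g|$, and $\E|g_n|=c_nI$ for a scalar $c_n$. The entries of $g_n$ are independent complex Gaussians with second moment $2/d_n$, so $\E\tr|g_n|^2=2d_n$ and $\E\tr|g_n|^4=8d_n$. H\"older's inequality gives $2\le c_n^{2/3}8^{1/3}$, that is, $c_n\ge1$. Conditioning the identity in (i) on $v$ gives the stated formula, with $r(v)=\E[h(g)\mid v]$. If $y\in\C^{d_n}$ is a unit vector, each of the $2d_n$ real coordinates of $r_n(v)y$ has the form $\la a,r(v)\ra$ with $|a|_2^2=1/d_n$. Hence $y^*(\E r_n^*r_n)y\le2\delta^2$.
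\end{proof}

For the other factor we need only a correlation with a Haar unitary.

\begin{lem}\label{corr}
There is a coupling of $X$ and a Haar unitary $u$ such that $b=\E Xu^*$ is invertible and
\[
\|b^{-1}\|\le D:=K_1\min\big\{C+C',\ C\sqrt{\log(2C)}\big\},
\]
where $K_1\ge2$ is a numerical constant.
\end{lem}

\begin{proof}
Suppose first that $C'<\infty$, and let $A_1=\kappa_1(2C+C')$. Theorem \ref{bern} gives $X/A_1\preceq u$. So there is a coupling with $\E[u\mid X]=X/A_1$, and then $b=I/A_1$ by \eqref{X}.

For the other bound, start from the basic coupling and truncate $g$ at
\[
\tau=\max\{600,(200\log(2A))^{1/2}\}.
\]
By \eqref{trunc} we can couple $u$ with $g'$ so that $\E[u\mid g']=g'/\tau$. We take $u$ conditionally independent of $(X,g)$ given $g'$. Then, by \eqref{basic},
\[
\tau b=\E X(g')^*=I/A-\E X(g'')^* .
\]
By \eqref{CS}, \eqref{X} and Lemma \ref{net}, $\|\E X(g'')^*\|\le\sqrt\eta\le1/(2A)$. Thus $\|b^{-1}\|\le2A\tau$.
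\end{proof}

The next lemma is the key step. Its point is that $r$ is assumed small only in $L_2$, yet the convolution has a small subGaussian constant.

\begin{lem}\label{conv}
Let $f,r$ be $H$-valued functions on the unitary group of $H$ such that
\[
\sigma(f(u))\le2C,\qquad\E f(u)f(u)^*\le I,\qquad\E\,r(v)^*r(v)\le2\delta^2I,
\]
where $C\ge1$ and $\delta>0$. Put $\rho(w)=\E_v\,f(wv^*)r(v)$. Then $\pm\rho(w)\preceq3\kappa_1C\delta\,w$.
\end{lem}

\begin{proof}
By \eqref{CS}, $\|\rho(w)\|\le\sqrt2\,\delta$ for every $w$. Fix $a\in H$ and put
\[
W_v(w)=\la a,f(wv^*)r(v)\ra=\la a\,r(v)^*,f(wv^*)\ra,\qquad q(v)=2C\,|a\,r(v)^*|_2 .
\]
For fixed $v$, the unitary $wv^*$ is Haar distributed. Hence $\E_w\exp(sW_v)\le\exp(s^2q(v)^2/2)$ for all real $s$. Moreover $Q=\E q(v)$ satisfies
\[
Q^2\le4C^2\sum d_n\tr\big(a_n(\E r_n^*r_n)a_n^*\big)\le8C^2\delta^2|a|_2^2 .
\]
Note that $W_v=0$ when $q(v)=0$, so we may assume $Q>0$. Jensen's inequality for the probability measure $Q^{-1}q(v)\,dv$ gives
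\[
\E_w\exp\la a,\rho(w)\ra=\E_w\exp(\E_vW_v)\le\E_v\Big[\frac{q(v)}Q\,\E_w\exp\Big(\frac Q{q(v)}W_v\Big)\Big]\le\exp(Q^2/2).
\]
So both $\sigma(\rho(w))$ and $\sup_w\|\rho(w)\|$ are at most $3C\delta$, and Theorem \ref{bern} applies to $\pm\rho(w)/(3C\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $X^j=\zeta_j\varphi^j$ with independent phases $\zeta_1,\zeta_2$. Then $X^1X^2$ has the law of $\zeta\varphi^1\varphi^2$.

Couple $X^1$ with $u$ by Lemma \ref{corr}, and put $f(u)=\E[X^1\mid u]$, so that $\E f(u)u^*=b$. Couple $X^2$ with $v$ by Lemma \ref{lin}(ii), with
\[
\delta=(6\kappa_1CD)^{-1}.
\]
Take the pairs $(X^1,u)$ and $(X^2,v)$ independent. In particular $X^1$ and $X^2$ remain independent. By \eqref{X} and Jensen's inequality, $f$ and $r$ satisfy the hypotheses of Lemma \ref{conv}.

The product $w=uv$ is Haar distributed and independent of $v$. We have $\E[X^1X^2\mid u,v]=\lambda f(u)(cv+r(v))$. For fixed $w$, the substitution $u=wv^*$ shows that $\E_vf(wv^*)v=bw$. Since $c$ is central, we obtain
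\begin{equation}\label{main}
\E[X^1X^2\mid w]=\lambda\big(cbw+\rho(w)\big).
\end{equation}
Put $\theta=\lambda/(2D)$. Since $\|(cb)^{-1}\|\le D$, \eqref{contr} gives $D^{-1}(cb)^{-1}w\preceq w$. Linear maps preserve the convex order, so
\[
\theta w\preceq\tfrac12\lambda cbw .
\]
By Lemma \ref{conv} and the choice of $\delta$, we also have $-\lambda\rho(w)\preceq\theta w$. Hence, for every convex $\Psi$, \eqref{main} and Jensen's inequality yield
\begin{align*}
\E\Psi(\theta w)\le\E\Psi(\tfrac12\lambda cbw)&\le\tfrac12\E\Psi\big(\lambda(cbw+\rho(w))\big)+\tfrac12\E\Psi(-\lambda\rho(w))\\
&\le\tfrac12\E\Psi(X^1X^2)+\tfrac12\E\Psi(\theta w).
\end{align*}
As $\E\Psi(\theta w)$ is finite, we conclude that $\theta w\preceq X^1X^2$. Finally $D\le KC^2$, so $\log(C/\delta)\le K\log(2C)$ and $\theta^{-1}\le KDC\log(2C)\le\alpha$. By \eqref{contr}, this proves the lower estimate.

Now let $C'<\infty$. Then $\|X^1X^2\|\le C'^2$. Conditioning on $X^2$ and using $\la a,X^1X^2\ra=\la a(X^2)^*,X^1\ra$ gives $\sigma(X^1X^2)\le2CC'$. The upper estimate follows from Theorem \ref{bern}.
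\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take all $d_n=1$, so that $H=\C^N$, and let $X^j=\zeta_j\varphi^j$. The real bilinear form $Q(x,y)=\Re\sum a_{ij}x_iy_j$ has the singular values of $a$, each repeated twice. So
\[
Q(x,y)=\sum\nolimits_{j\le2N}s_j\la e_j,x\ra\la Oe_j,y\ra,\qquad s_j\ge0,\quad\sum s_j=2\tr|a|,
\]
for some orthonormal basis $(e_j)$ of $H$ and some orthogonal map $O$. Couple $X^1$ with $g$ by the basic coupling. Couple $X^2$ with $Og$ by Lemma \ref{lin}(i), with $\delta=1/(4A)$. Take $X^1$ and $X^2$ conditionally independent given $g$. By \eqref{X} and \eqref{basic},
\[
\E\la e_j,X^1\ra\la Oe_j,X^2\ra=\lambda\,\E\la e_j,X^1\ra\big(\la e_j,g\ra+\la Oe_j,h(Og)\ra\big)\ge\frac\lambda{4A}.
\]
Hence $\tr|a|\le(2A/\lambda)\,\E Q(X^1,X^2)$, and $2A/\lambda\le KC^2\log(2C)$. By continuity, $Q$ is at most $\|\sum a_{ij}\varphi^1_i\otimes\varphi^2_j\|_\infty$ on the product of the supports of the laws of $X^1$ and $X^2$. Every coupling is carried by this product, and the result follows.
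\end{proof}

\section{Examples}\label{s5}

\begin{exa}[The power $C^2$ is needed, even when $C'=1$]
Let $F=(\mathbb Z/2\mathbb Z)^d$ and $k=2^d$. On the group $\{-1,1\}^F\times F$ consider the $k^2$ distinct characters
\[
\varphi_{x,y}(\vp,z)=\vp_x(-1)^{y\cdot z}\qquad(x,y\in F).
\]
For fixed $z$, the sum $\sum a_{x,y}\varphi_{x,y}$ is a Rademacher sum of variance at most $k\sum|a_{x,y}|^2$. So the system is $K\sqrt k$-subGaussian. For $a_{x,y}=(-1)^{x\cdot y}$ the sum equals $k\vp_z$, whereas $\sum|a_{x,y}|=k^2$. For characters, passing to the tensor square does not change the distribution. Thus the constants in Theorems \ref{t1}(i) and \ref{t2} must be at least of order $C^2$.
\end{exa}

\begin{exa}[A logarithm is needed in Theorem \ref{t1}(i) when $C'$ is unrestricted]
Let $0<q\le1/e$. Let $\varphi$ take each of the values $\pm q^{-1/2}$ with probability $q/2$, and vanish otherwise. Then $\|\varphi\|_2=1$, and $\|\varphi\|_{\psi_2}\le C$ for $C^2=(q\log(1/q))^{-1}$. Since $\|\varphi\otimes\varphi\|_1=q$, the case $N=p=1$ already requires a constant at least $1/q\ge2C^2\log C$.
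\end{exa}

\begin{exa}[The logarithm in Theorem \ref{t2} cannot be removed]
Let $\ell\ge3$ and $k=\lceil\ell/\log\ell\rceil$. We define two random real $k\times\ell$ arrays. The rows of $P$ are independent, and each has a single nonzero entry $\pm\sqrt\ell$, with uniformly random position and sign. The array $Q$ has a single nonzero row, chosen uniformly and filled with independent symmetric entries $\pm\sqrt k$. The entries of each array are orthonormal, and $|\sum P_{ij}Q_{ij}|=\sqrt{k\ell}$ for all values of $P$ and $Q$.

Clearly $\sigma(Q)\le\sqrt k$. For a unit vector $y\in\R^\ell$ and a row $P_i$,
\[
\E\exp\Big(\frac{\log\ell}\ell\la y,P_i\ra^2\Big)=\frac1\ell\sum_j\ell^{\,y_j^2}\le\frac1\ell\sum_j(1+\ell y_j^2)=2 .
\]
The computation after \eqref{X} and the independence of the rows give $\sigma(P)\le2\sqrt k$.

Let $(\varphi_n)_{n\le2k\ell}$ equal $(P,P)$ with probability $1/2$, and $(Q,-Q)$ otherwise. This system is orthonormal and $C$-subGaussian with $C=K\sqrt k$. Let $a_n=1$ on the first half of the indices and $a_n=-1$ on the second. Then $\sum a_n\varphi_n(t_1)\varphi_n(t_2)$ vanishes when $t_1$ and $t_2$ are of the same type, and has modulus $2\sqrt{k\ell}$ otherwise. So the Sidon constant of $(\varphi_n\otimes\varphi_n)$ is at least $\sqrt{k\ell}$, which is of order $C^2\sqrt{\log C}$.
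\end{exa}

\begin{rem}
For large $C$ and unrestricted $C'$, the best constant in Theorem \ref{t1}(i) therefore lies between $C^2\log C$ and $C^2\log^{3/2}C$, up to numerical factors. The best constant in Theorem \ref{t2} lies between $C^2\log^{1/2}C$ and $C^2\log C$. We have not determined the exact power of the logarithm in either case.
\end{rem}

\end{document}
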